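# Reducing Imperfect Information Games to Poker-Like Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual resolving was designed for poker, where a private deal is followed only by public moves. Šustr, Kovařík and Lisý adapted the algorithm to general extensive-form games, which lack this structure. We ask whether one can instead adapt the game to the algorithm. We show that every two-player zero-sum game with perfect recall and $N$ histories reduces to a poker-like game of size $N^{O(1)}$ with $O(\log N)$ moves. The reduction does not inspect the utilities and loses only a factor $O(\log N)$ in exploitability. The previously known general conversion, through the normal form, is exponential. Our reduction deals strongly correlated cards and reverses the sign of some payoffs. We prove that both features are necessary: if either is dropped, the number of moves or the loss must be $N^{\Omega(1)}$, however large the deck is.

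## 1 Introduction

Much of the work on sound online play under imperfect information was developed in poker [2, 12]. All private information in poker is dealt at the start, the players take turns, and every action is visible. General extensive-form games (EFGs) allow hidden actions, later private observations, and uncertainty about who has moved and how often. Šustr, Kovařík and Lisý [14] identify these differences and generalize public states, the resolving gadget and Continual Resolving (CR) to handle them. This leaves open whether the differences belong to the games or only to their descriptions.

Existing conversions do not settle the question. Kovařík et al. [7] formalize games with the structure of poker as *sequential Bayesian games*. They note that any game can be cast in this way through its exponentially large normal form, and suggest that the sequential structure might be kept at the price of a huge number of auxiliary types. A *timeable* game can be padded so that the number and order of moves are public, at quadratic cost [3, 8]. The padding does not make actions public or shorten the game. Moreover, some games are not timeable: every assignment of times to their moves leaks information [6].

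We give a polynomial-size reduction that applies to every two-player zero-sum EFG with perfect recall. The new game consists of a deal followed by $O(\log N)$ alternating public binary moves, regardless of the original depth. An optimal strategy in it decodes to an optimal strategy in the original game, and exploitability $\epsilon$ becomes at most $O(\epsilon\log N)$. Decoding works online. An algorithm written for poker-like games can therefore play any EFG, resolving only $O(\log N)$ times per match.

The main idea is to let information leak and cancel its value. A player who is shown too much cannot tell which of two copies of the game is being played, and the payoffs in these copies have opposite signs.

We then prove two lower bounds. The first shows that no comparable reduction exists if the cards are independent, or nearly so, as hole cards in hold'em are. This gives a precise form to the expectation in [7] that independence limits sequential Bayesian games. The second shows that none exists without sign reversal. In particular, our reduction cannot be replaced by an outcome-preserving equivalence.

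## 2 Background

### 2.1 Imperfect Information Games

A *game* $G$ is a finite two-player zero-sum EFG with perfect recall. It has $N\ge 2$ histories, of which those in $\mathcal Z$ are terminal. Player 1 (she) maximizes a utility $u:\mathcal Z\to\mathbb R$, and player 2 (he) minimizes it. We write $\Sigma_i$ for the strategies of player $i$, $u(\sigma_1,\sigma_2)$ for expected utility, and $\operatorname{val}(G)$ for the value. By Kuhn's theorem, mixed and behavioral strategies are interchangeable. The *exploitability* of $\sigma_1$ is
$$\operatorname{expl}_1(\sigma_1):=\operatorname{val}(G)-\min_{\sigma_2}u(\sigma_1,\sigma_2),$$
and $\operatorname{expl}_2$ is defined symmetrically.

The *sequence* of player $i$ at a history $h$ lists the information sets and actions of $i$ on the path to $h$. The product of chance probabilities on this path is $\pi_c(h)$. A *pure chance strategy* $\omega$ fixes an action at every chance node. An *environment* $e$ for player $i$ consists of a pure chance strategy and a pure strategy of the opponent. Together with a pure strategy $s$ of $i$, it determines a terminal history $z(s,e)$.

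### 2.2 Poker-Like Games

**Definition 2.1 (Poker-like game).** In a *poker-like game* with $K$ cards and $D$ moves, chance draws $(\theta_1,\theta_2)\in[K]^2$ from a distribution $p$ and shows $\theta_i$ to player $i$. The players then alternate in making $D$ public binary moves in total. The *correlation* of the deal is the least $B$ such that $p\le B\cdot p_1\otimes p_2$ for some distributions $p_1,p_2$.

We keep deals of probability zero in the tree. Each information set then consists of $K$ histories of equal length, each public state consists of $K^2$ histories, and one player acts in each public state. These are the three properties by which [14, Section 3] distinguishes poker from general EFGs. Independent cards have $B=1$, and the hole cards of hold'em have $B\le 1326/1225$.

## 3 Domain-Independent Reduction to Poker-Like Games

We first define the kind of reduction we seek, and then build one in three steps. The proofs are in Appendix A.

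### 3.1 Emulation

A reduction that may inspect the utilities could simply solve the game. We therefore ask for one construction that works for all utilities.

**Definition 3.1 (Emulation).** Let each terminal history $z'$ of a game $G'$ carry a *label* $\lambda(z')\in\mathcal Z$ and a *weight* $w(z')\in[-1,1]$. For $u:\mathcal Z\to\mathbb R$, set $u'(z'):=w(z')\,u(\lambda(z'))$. We say that $G'$ *emulates $G$ with loss $L>0$* if there are *lifting* maps $\iota_i:\Sigma_i\to\Sigma_i'$ and *decoding* maps $\phi_i:\Sigma'_i\to\Sigma_i$ such that, for all $u$ and all strategies,
$$L\,u'(\iota_1\sigma_1,\sigma_2')=u(\sigma_1,\phi_2\sigma_2'),\qquad L\,u'(\sigma_1',\iota_2\sigma_2)=u(\phi_1\sigma_1',\sigma_2).\tag{1}$$

Against a lifted strategy, any behavior in $G'$ thus amounts to a legal strategy in $G$. Since $|w|\le1$, the loss cannot be hidden by scaling up the payoffs. An outcome-preserving strategic equivalence is the special case $w\equiv1$, $L=1$. Linear transformations of payoffs have also been used to simplify imperfect-recall games [5].

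**Lemma 3.2 (Emulation preserves exploitability).** *If $G'$ emulates $G$ with loss $L$, then $\operatorname{val}(G)=L\operatorname{val}(G')$ and*
$$\operatorname{expl}_i(\phi_i\sigma_i')\le L\cdot\operatorname{expl}'_i(\sigma'_i).$$
*Emulations compose, and their losses multiply.*

### 3.2 Short Interviews

The first step replaces a player's participation in $G$ by a short conversation. In an *interview* of length $m$, a *respondent* and an *examiner* alternately send $m$ bits in total, starting with the respondent. Each party is a function from the transcript so far to its next bit. A fixed map assigns to each full transcript an *output* in $\mathcal Z\cup\{\bot\}$. From now on,
$$m:=2\lceil\log_{3/2}N\rceil+2\lceil\log_2N\rceil .$$

**Lemma 3.3 (Short interviews).** *For each player $i$ there is an interview of length $m$, a respondent $\rho(s)$ for each pure strategy $s$ of $i$, a pure strategy $\psi(r)$ for each respondent $r$, and an examiner $\eta(e)$ for each environment $e$, such that:*

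- *(a) any respondent $r$ and the examiner $\eta(e)$ produce the output $z(\psi(r),e)$;*
- *(b) the respondent $\rho(s)$ and any examiner produce either $\bot$ or a history consistent with $s$.*

This is the classical balancing of formulas and protocols [1, 10], arranged so that the respondent learns nothing too early.

We also move all chance events to the root.

**Lemma 3.4 (Chance moves once).** *Chance in $G$ can be replaced by an initial hidden draw from at most $N$ pure chance strategies, without changing the outcome distribution of any strategy profile.*

### 3.3 The Sliding Gadget

In a *synchronous game* with $R$ rounds, chance draws $\xi\in\Xi$ and shows some $c_i(\xi)$ to player $i$. In round $t$, each player first receives a private bit $q_i^t$ and then privately sends a bit $a_i^t$. The received bit is a function of $\xi$ and the bits sent in earlier rounds.

The interviews of the two players cannot simply run side by side, because each examiner needs to know how the other player behaves. We therefore let each player examine the other, as in dual execution of secure protocols [11], and slide one interview past the other in small steps.

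**Types.** Let $M:=4m+1$. There are *types* $0,\dots,M$. The even ones belong to player 1 and the odd ones to player 2. Chance draws $\omega$ as in Lemma 3.4 and an independent uniform $J\in\{1,\dots,M\}$, and gives the types $J-1$ and $J$ to their owners. Each player sees their own type. All types except $0$ and $M$ also see $\omega$.

**Schedule.** In *interview $i$*, player $i$ is the respondent and the other player is the examiner. Type $j$ assigns to the $k$-th bit of interviews 1 and 2 the rounds
$$t^1_j(k):=4(m+k),\qquad t^2_j(k):=4k+2(M-j)-1 .$$
If type $j$ is to send bit $k$ of interview $i$, then in round $t^i_j(k)$ it receives bit $k-1$ (for $k>1$) and sends bit $k$. All other received bits are $0$, and all other sent bits are ignored.

The two interviews use rounds of different parity. The schedules of neighboring types differ by at most 2, so each bit is sent before it is due to be received. The game has $R=12m+1$ rounds.

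**Verdict.** Let $z_i$ be the output of interview $i$, replaced by $\bot$ if it is inconsistent with $\omega$. The *verdict* is $z_1$ if $J=1$, and $z_2$ if $J=M$. For $1<J<M$, it is

- $\bot$, if $z_1$ or $z_2$ is $\bot$;
- $z_2$, if the two histories diverge at a node of player 1;
- $z_1$ otherwise.

The verdict $\bot$ gives weight $0$. Any other verdict is used as the label, with weight $(-1)^{J-1}$.

**Lemma 3.5 (Sliding gadget).** *This synchronous game emulates $G$ with loss $M$.*

The reason is that each type other than $0$ and $M$ occurs for two consecutive values of $J$. Against a lifted strategy, these two contributions cancel.

### 3.4 The Broadcast Gadget

The last step makes all actions of a synchronous game public. One-time pads hide the sent bits, but somebody must compute the received bits once chance has stopped moving. We give this task to the opponent.

**Deal.** Chance draws $\xi$, independent uniform pads $\kappa_1,\kappa_2,\ell_1,\ell_2\in\{0,1\}^R$, and a uniform *mode* in $\{0,1,2\}$. In mode $i\in\{1,2\}$, player $i$ is *blind* and the opponent is *informed*. In mode $0$, both are informed. A card states its holder's status and contains:

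- for a blind player $i$, the triple $(c_i(\xi),\kappa_i,\ell_i)$;
- for an informed player $i$, the quadruple $(\xi,\kappa_1,\kappa_2,\ell_{3-i})$.

**Moves.** Round $t$ becomes four alternating public moves, starting with player 1. They are read as
$$\hat q_2^t\oplus\ell_2^t,\qquad \hat q_1^t\oplus\ell_1^t,\qquad a_1^t\oplus\kappa_1^t,\qquad a_2^t\oplus\kappa_2^t .$$
Here $\hat q_i^t$ is the opponent's announcement of the bit that player $i$ should receive. An informed player *lies* if one of their announcements differs from the true bit determined by $\xi$ and the earlier sent bits. Announcements made by a blind player are ignored.

**Payoffs.** The label is the terminal history $(\xi,a)$ of the synchronous game. The weight is $0$ if an informed player lies. Otherwise it is $+1$ in modes 1 and 2, and $-1$ in mode 0. The label and weight are functions of the two cards and the public moves.

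**Lemma 3.6 (Broadcast gadget).** *This poker-like game has at most $2|\Xi|8^R$ cards and $4R$ moves, and emulates the synchronous game with loss $3$.*

The three signed terms have the form of a doubly robust estimator [13]. Their sum is correct as soon as one of the players ignores the extra information.

### 3.5 Continual Resolving

Combining the gadgets gives our main result.

**Theorem 3.7 (Poker-like games are universal).** *Every game $G$ with $N$ histories is emulated by a poker-like game $G'$ with $N^{O(1)}$ cards, weights in $\{-1,0,1\}$, and*
$$D=48m+4=O(\log N),\qquad L=12m+3=O(\log N).$$
*The game $G'$ can be built in polynomial time. To play $\phi_i\sigma_i'$ in one match of $G$, it suffices to query $\sigma_i'$ along one simulated match of $G'$.*

Suppose that CR has exploitability $\epsilon$ in $G'$. It then yields an online algorithm for $G$ with exploitability at most $L\epsilon$ and at most $D/2$ resolvings per match. None of these resolvings involves a thick public state in the sense of [14].

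## 4 Limits of the Reduction

Theorem 3.7 relies on a correlated deal and on negative weights. We now show that an emulation needs both. Neither bound restricts the number of cards. The proofs are in Appendix B.

### 4.1 Nearly Independent Deals

In the *cube game* $C_k$, chance draws a uniform edge of the hypercube $\{0,1\}^k$. Player 1 sees its endpoint of even parity, and player 2 sees its endpoint of odd parity. Each secretly chooses a sign. The game has $N=1+7k2^{k-1}$ histories.

**Theorem 4.1 (Correlation is necessary).** *If a poker-like game with $D$ moves and correlation $B$ emulates $C_k$ with loss $L$, then*
$$B\,L\,D^2\ \ge\ \frac{2^{(k-1)/2}}{2500\,k^3}\ =\ \Omega\!\left(\frac{N^{1/2}}{\log^{7/2}N}\right).$$

For comparison, one can deal two independent vertices with private pads and give weight zero to non-adjacent pairs. This achieves $B=1$, $D=2$ and $L=2^{k-1}/k$.

As in impossibility results for private computation [9], the proof starts from the fact that public moves keep independent inputs independent. It must also allow for cancellation between terminal histories. We handle this by showing that, at every public history, most edges of the cube carry nearly the same signed mass.

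### 4.2 Nonnegative Weights

In the *pointer game* $P_n$, chance draws a uniform first mover and a uniform $a\in[n]$. The first mover sees $a$ and chooses $b\in[n]$. The other player sees $b$ and chooses $c\in[n]$. Neither is told who moved first, so each has $n$ information sets. The game has $\Theta(n^3)$ histories and is a version of the non-timeable examples of [6].

**Theorem 4.2 (Signs are necessary).** *Let $n\ge4$. If a poker-like game with $D$ moves and nonnegative weights emulates $P_n$ with loss $L$, then*
$$L\,D^{7/2}\ \ge\ \sqrt n/16\ =\ \Omega(N^{1/6}).$$

In particular, a poker-like game that is equivalent to $P_n$ in the outcome-preserving sense has size $2^{N^{\Omega(1)}}$. The proof compares the times at which the players commit to their actions, in the spirit of [4, 6]. Unlike in [6], the new game may split decisions into pieces or request them speculatively, so we define these times through posterior probabilities.

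## 5 Conclusion

For solving two-player zero-sum games, a single deal, public alternating moves and logarithmic depth can all be assumed together. The price is a polynomial increase in size and a logarithmic factor in exploitability. Near-independence of the cards, by contrast, is a real restriction.

The reduction is not practical in its present form. We did not optimize its exponent, which is in the hundreds, and the resulting public states are large. Our lower bounds concern emulations as in Definition 3.1. We do not know whether the loss in Theorem 3.7 can be made constant at polynomial size. Lemma 3.6 shows that it can for synchronous games with $O(\log N)$ rounds.

# Appendix

## A The Proof of Theorem 3.7

Both sides of (1) are linear in each player's mixed strategy. It therefore suffices to define the lifting and decoding maps, and to check (1), on pure strategies.

### A.1 Emulation and Chance

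*Proof of Lemma 3.2.* By (1), for all $\sigma_1$ and $\sigma_1'$,
$$L\min_{\sigma_2'}u'(\iota_1\sigma_1,\sigma_2')\ge\min_{\sigma_2}u(\sigma_1,\sigma_2),\qquad \min_{\sigma_2}u(\phi_1\sigma_1',\sigma_2)\ge L\min_{\sigma_2'}u'(\sigma_1',\sigma_2').$$
Maximizing over $\sigma_1$ and $\sigma_1'$ gives $\operatorname{val}(G)=L\operatorname{val}(G')$. The second inequality is then the exploitability bound for player 1. Player 2 is symmetric. To compose two emulations, compose their labels and strategy maps, multiply their weights, and apply (1) twice. ∎

*Proof of Lemma 3.4.* Start with $y:=\pi_c$. This nonnegative vector satisfies $y(h)=\sum_a y(ha)$ at chance nodes and $y(ha)=y(h)$ at other nodes. While $y$ is positive at the root, these equations let us choose an $\omega$ such that $y$ is positive on every history consistent with $\omega$. Subtract the largest multiple of the indicator of these histories that keeps $y$ nonnegative.

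Each step preserves the equations and makes a new coordinate zero. After at most $N$ steps, $y=0$. This expresses $\pi_c$ as a convex combination of at most $N$ indicators, which proves the lemma. ∎

### A.2 Short Interviews

A *protocol tree* is a finite rooted tree whose inner nodes belong to one of two parties, R and E. A *policy* of a party selects a child at each of its nodes. Two policies determine a leaf.

**Lemma A.1 (Balancing).** *For every protocol tree with $n$ leaves there is an interview of length $2\lceil\log_{3/2}n\rceil$ whose outputs are leaves and which satisfies (a) and (b) of Lemma 3.3. Here policies of R take the place of pure strategies, and policies of E take the place of environments.*

*Proof.* Split large nodes into binary nodes of the same owner, and contract nodes with one child. The case $n=1$ is trivial. Otherwise, descend from the root, always to a child with the most leaves, until reaching a node $v$ with at most $2n/3$ leaves. It has more than $n/3$ leaves.

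The respondent first says whether her policy is consistent with $v$. If she says yes, the examiner says whether his is. If she says no, his bit is ignored. A party that owns no proper ancestor of $v$ is taken to say yes. The interview continues recursively in one of three trees:

- after *no*, the tree $T_R$ in which the last R-node above $v$ is forced to move away from $v$;
- after *yes, no*, the tree $T_E$ in which all R-nodes above $v$ are forced towards $v$, and the last E-node above $v$ is forced away from it;
- after *yes, yes*, the subtree $T_v$ rooted at $v$.

Forcing a move deletes the other child and its descendants. Each of the three trees has at most $2n/3$ leaves, which gives the length bound. Branches that finish early are padded with ignored bits.

The parties $\rho(s)$ and $\eta(e)$ answer truthfully and continue with their restricted policies. The examiner $\eta(e)$ sends $0$ when his bit is ignored.

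*Property (b).* If $\rho(s)$ says yes, then $s$ follows the path to $v$. Any leaf of $T_E$ or $T_v$ consistent with the restriction of $s$ is therefore consistent with $s$.

If $\rho(s)$ says no, consider a leaf of $T_R$ consistent with the restriction of $s$. If the leaf lies below the forced node, then $s$ follows the path to $v$ at all earlier R-nodes. It must therefore leave the path at the forced node. So the leaf is consistent with $s$, and the same is immediate for all other leaves. Induction gives (b).

*Property (a).* If $r$ says no, apply induction to her behavior after the examiner's bit $0$. Let $\psi(r)$ be the resulting policy in $T_R$, extended by the forced move. Then (a) follows from induction.

If $r$ says yes, let $\psi(r)$ move towards $v$ above $v$, and use the policies given by induction in $T_E$ and $T_v$. Apart from the forced nodes, these trees have disjoint sets of R-nodes, so this is well defined. If $e$ is consistent with $v$, the play reaches $v$ and induction in $T_v$ applies. Otherwise $e$ leaves the path at or before the last E-node above $v$. Forcing that node then does not change the play, and induction in $T_E$ applies. ∎

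*Proof of Lemma 3.3.* Build a protocol tree with an E-node for each sequence of player $i$ and an R-node for each information set of $i$. The children of an information set are the sequences ending with its actions. The children of a sequence are the information sets that directly follow it, together with one leaf named after the sequence. There are at most $N$ leaves, and the policies of R are the pure strategies of $i$.

Fix an environment $e$, and consider the histories consistent with $e$ that are terminal or belong to $i$. They have pairwise different sequences. Indeed, if one is a proper prefix of another, their sequences have different lengths. Otherwise they diverge, and they can do so only at a node of $i$.

Hence $e$ defines a policy of E. At each sequence, it selects the information set of the corresponding history, or the leaf if that history is terminal. If there is no such history, it selects arbitrarily. Against $s$, this policy reaches the leaf named after the sequence of $z(s,e)$. That sequence and $e$ determine $z(s,e)$.

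Run the interview of Lemma A.1, padded to length $2\lceil\log_{3/2}N\rceil$. Then let the examiner name a history using $\lceil\log_2N\rceil$ bits, ignoring the respondent's bits in between. The output is the named history if it is terminal and its sequence matches the leaf, and $\bot$ otherwise. The examiner $\eta(e)$ names the terminal history determined by the leaf and $e$. Properties (a) and (b) carry over. ∎

### A.3 The Sliding Gadget

*Proof of Lemma 3.5.* The schedule has two properties that follow directly from its definition:

- types $0$ and $1$ finish interview 1 before they start interview 2;
- types $M-1$ and $M$ finish interview 2 before they start interview 1.

Let $s$ be a pure strategy of player $i$. The lifted strategy $\iota_is$ acts as $\rho(s)$ in interview $i$ and as the examiner $\eta(s,\omega)$ in the other interview. A type that does not know $\omega$ sends zeros as examiner.

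Let player 1 use $\iota_1s$, let player 2 use any pure strategy $\sigma_2'$, and fix $\omega$.

*For $J<M$, the verdict is $z_1$.* For $J=1$, this holds by definition. For $1<J<M$, player 1 knows $\omega$. Whatever bits player 2 sends in interview 2, some respondent sends exactly those bits. So by (a), $z_2$ is a history consistent with $s$ and $\omega$. By (b), $z_1$ is either $\bot$ or consistent with $s$ and $\omega$. In the first case the verdict is $\bot=z_1$. In the second, the two histories cannot diverge at a node of player 1, so the verdict is again $z_1$.

*For odd $j<M$, the output $z_1$ is the same for $J=j$ and $J=j+1$.* In both cases player 2 has type $j$ and sees $\omega$. If $j>1$, player 1 knows $\omega$ in both cases. Each of her bits is then the same function of the earlier bits of its interview, and it reaches player 2 in a round that depends only on $j$. By induction on the rounds, player 2 receives and sends the same bits in both cases. If $j=1$, the same argument applies to interview 1 alone, because player 2 finishes it before receiving any bit of interview 2.

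Consecutive values of $J$ have opposite signs. The contributions of $J=1,\dots,M-1$ therefore cancel in pairs.

*The remaining term.* For $J=M$ the sign is positive. Player 2 does not see $\omega$, and he finishes interview 2 before interview 1 begins. His behavior in interview 2 is thus a respondent $r$ determined by $\sigma_2'$ alone. Set $\phi_2\sigma_2':=\psi(r)$. By (a), the verdict is the history produced by $s$, $\psi(r)$ and $\omega$. Averaging over $\omega$ and $J$ gives
$$u'(\iota_1s,\sigma_2')=\tfrac1M\,u(s,\phi_2\sigma_2').$$

Now let player 2 use a lifted strategy instead. For $1<J<M$, the output $z_1$ is a history consistent with his strategy and $\omega$, and so is $z_2$ unless it is $\bot$. Two such histories are equal or diverge at a node of player 1. Hence the verdict is $z_2$ for all $J>1$. As above, the contributions of $J=j$ and $J=j+1$ cancel for each even $j\ge2$, where for $j=M-1$ we use that interview 2 comes first. The term $J=1$ remains, with positive sign, and type $0$ defines $\phi_1$. ∎

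### A.4 The Broadcast Gadget

*Proof of Lemma 3.6.* The counts of cards and moves are immediate. Let $s$ be a pure strategy of player 1 in the synchronous game, and define $\iota_1s$ as follows. When blind, she makes uniformly random announcements and applies $s$ to $c_1(\xi)$ and the announced bits $\hat q_1^t$. When informed, she announces truthfully and applies $s$ to $c_1(\xi)$ and the true bits $q_1^t$, which she can compute. Fix a pure strategy $\sigma_2'$.

*Modes 0 and 1 cancel.* In both modes player 2 holds $(\xi,\kappa_1,\kappa_2,\ell_1)$, with the same distribution. Fix this card. In both modes, the public moves carrying player 1's announcements form a uniform string: in mode 1 by construction, and in mode 0 because they are masked by $\ell_2$. Couple the modes so that this string is the same.

Until player 2 lies, player 1 applies $s$ to the same inputs in both modes. The public histories thus agree up to and including his first lie. If he lies, both weights are $0$. If he never lies, the labels are equal and the weights are opposite.

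*Mode 2 gives a legal strategy.* Player 2 is blind. In round $t$ he sees $q_2^t\oplus\ell_2^t$ and the bit $a_1^t\oplus\kappa_1^t$, which is uniform and independent of $\xi$ and of all earlier play. His own announcements have no effect on player 1 or on the payoff.

He can reproduce this situation in the synchronous game. He draws $\kappa_2$ and $\ell_2$ himself, and in round $t$ gives $\sigma_2'$ the bit $q_2^t\oplus\ell_2^t$ and a fresh random bit as player 1's moves. He then sends the second move of $\sigma_2'$ in that round, unmasked with $\kappa_2^t$. Call this strategy $\phi_2\sigma_2'$. It does not depend on $s$, and mode 2 contributes $\frac13u(s,\phi_2\sigma_2')$.

This proves the first identity in (1). The second follows by exchanging the players. ∎

### A.5 Online Decoding

*Proof of Theorem 3.7.* Compose Lemmas 3.5 and 3.6, with $|\Xi|\le NM$ and $R=12m+1$. This gives the stated numbers of cards and moves, the weights, and the loss $3M$. Every step is explicit and takes time polynomial in $N$.

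It remains to decode online, say for player 1. By A.3 and A.4, the respondent $r$ is obtained by running $\sigma_1'$ with a blind card of type $0$ and supplying the examiner's bits in interview 1. We must show that the bits needed to choose an action are known by the time the action is due.

Follow the recursion of Lemma A.1, and let $x$ be the R-node reached in the actual match.

- If $r$ says no, the examiner's bit is $0$. Either $x$ is the forced node, or we continue in $T_R$.
- If $r$ says yes and $x$ is a proper ancestor of $v$, the action leads towards $v$ and no further bit is needed.
- If $r$ says yes and $x$ is any other node, the examiner's true answer is yes exactly when $x$ lies in $T_v$. We continue in $T_v$ or $T_E$ accordingly.

Every bit supplied is thus determined by $x$ and agrees with $\eta(e)$ for the actual environment $e$. All decisions in the match therefore use prefixes of a single transcript. ∎

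## B The Proofs of Theorems 4.1 and 4.2

### B.1 Random Lifted Strategies

Both proofs use the following experiment. Draw independent uniform pure strategies $f,g$ of the original game, viewed as functions from information sets to actions. Play the behavioral strategies $\iota_1f$ and $\iota_2g$ in the poker-like game. Let $\tau_t$ be the first $t$ moves, and let $V_t:=(\theta_1,\tau_t)$ be player 1's view. We condition only on events of positive probability. The following lemma also holds with the players exchanged.

**Lemma B.1 (Basic properties).**

1. *Given $V_t$, the strategy $f$ is independent of $(\theta_2,g)$. The posterior of $f$ changes only at player 1's moves, and that of $(\theta_2,g)$ only at player 2's moves. If the cards are independent, then $(f,\theta_1)$ and $(g,\theta_2)$ are independent given $\tau_t$.*
2. *The mutual informations satisfy $\sum_a I(f(a);V_t)\le D\ln2$.*
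3. *For all pure $f,g$ and all $u$, we have $L\,u'(\iota_1f,\iota_2g)=u(f,g)$.*

*Proof.* The joint distribution of $(f,g,\theta_1,\theta_2,\tau_t)$ is proportional to
$$p(\theta_1,\theta_2)\,x_f(\theta_1,\tau_t)\,y_g(\theta_2,\tau_t),$$
where $x_f$ and $y_g$ are the products of each player's move probabilities. This gives part 1.

The coordinates of $f$ are independent of each other and of $\theta_1$. The sum in part 2 is therefore at most $I(f;V_t)=I(f;\tau_t\mid\theta_1)\le D\ln2$.

By (1), the profiles $(f,\phi_2\iota_2g)$ and $(\phi_1\iota_1f,g)$ have the same outcome distribution. It is supported on the histories consistent with both $f$ and $g$, and is bounded there by $\pi_c$. Since $\pi_c$ sums to one over those histories, the distribution is that of $(f,g)$. This gives part 3. ∎

### B.2 Nearly Independent Deals

Suppose $p\le B\,p_1\otimes p_2$. Replace the deal by $p_1\otimes p_2$ and multiply each weight by $p/(B\,p_1\otimes p_2)$. The result is an emulation with loss $BL$. We may therefore assume that the cards are independent.

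Let $n:=2^{k-1}$, and let $E$ be the set of the $kn$ edges. We write an edge as $e=ab$ with $a$ even. Define $c_e$ on terminal histories as the weight times the product of the two chosen signs if the label contains the edge $e$, and as $0$ otherwise. Then $\sum_ec_e^2\le1$.

Set $F_a:=\mathbb E[f(a)\mid\theta_1,\tau_D]$ for even $a$, and $F_b:=\mathbb E[g(b)\mid\theta_2,\tau_D]$ for odd $b$. For a public history $\tau$, define the martingales
$$\mu_e(\tau):=|E|\,\mathbb E[c_e\,f(a)g(b)\mid\tau],\qquad Y_v(\tau):=\mathbb E[F_v^2\mid\tau],\qquad Y(\tau):=\sum_vY_v(\tau).$$
Pinsker's inequality gives $\mathbb EF_a^2\le2I(f(a);V_D)$, and likewise for $F_b$. By Lemma B.1,
$$\mu_e(\emptyset)=1/L,\qquad Y(\emptyset)\le4D\ln2\le3D.\tag{2}$$

**Lemma B.2 (Adjacent edges have similar mass).** *For each $\tau$ there are numbers $h_v$ and $\zeta_e\ge0$ with $\sum_e\zeta_e\le2$ such that, for each edge $e=ab$ and $v\in\{a,b\}$,*
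$$|\mu_e(\tau)-h_v|\le|E|\sqrt{\zeta_e\,Y_a(\tau)\,Y_b(\tau)}.$$
*If $\tau$ has length $D$, all $h_v$ are zero.*

*Proof.* Modify the experiment as follows. Once $\tau$ is reached, player 1 ignores $f$ and her card. She chooses each later move with its conditional probability, given the public history, in the original experiment. Write $\tilde{\mathbb E}$ for the new expectation. For fixed $f$, this behavior is a legal strategy.

By (1), any strategy $\sigma_1'$ played against $\iota_2g$ gives $c_e\,g(b)$ the expectation $\bar x_a/(L|E|)$, where $\bar x_a$ is the mean sign chosen by $\phi_1\sigma_1'$ at $a$. This does not depend on $b$. Hence
$$\mathbb E[c_ef(a)g(b)]-\tilde{\mathbb E}[c_ef(a)g(b)]$$
depends on $e$ only through $a$. The two experiments differ only on plays through $\tau$. Dividing by the probability of $\tau$, we see that
$$h_a:=\mu_e(\tau)-|E|\,\tilde{\mathbb E}[c_ef(a)g(b)\mid\tau]$$
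is the same for all edges at $a$. It is zero when $\tau$ has length $D$, since the experiments then coincide.

In the modified experiment, given $\tau$, the pair $(f,\theta_1)$ is independent of $(g,\theta_2,\tau_D)$. By Lemma B.1(1), each of them has the same conditional distribution as in the original experiment. Since $c_e$ is a function of $(\theta_1,\theta_2,\tau_D)$,
$$\tilde{\mathbb E}[c_ef(a)g(b)\mid\tau]=\tilde{\mathbb E}\big[c_e\cdot\mathbb E[f(a)\mid\theta_1,\tau]\cdot F_b\ \big|\ \tau\big].$$
By Cauchy–Schwarz, independence and Jensen's inequality, the square of this quantity is at most $\tilde{\mathbb E}[c_e^2\mid\tau]\,Y_a(\tau)Y_b(\tau)$. The numbers $\tilde{\mathbb E}[c_e^2\mid\tau]$ sum to at most 1. Repeat the argument for player 2 to define $h_b$, and let $\zeta_e$ be the sum of the two corresponding numbers. ∎

**Lemma B.3 (Most edges have similar mass).** *Let $\Lambda:=273k^3/\sqrt n$. For each $\tau$ there is a number $\bar\mu(\tau)$, zero if $\tau$ has length $D$, such that $|\mu_e(\tau)-\bar\mu(\tau)|\le\Lambda Y(\tau)$ for at least three quarters of the edges.*

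*Proof.* Let $\delta:=1/(16k)$. Call an edge *bad* if $\zeta_e>2/(\delta|E|)$, or if one of its endpoints has $Y_v(\tau)>Y(\tau)/(\delta n)$. Each condition holds for at most $\delta|E|$ edges. For any other edge and either of its endpoints, Lemma B.2 gives
$$|\mu_e(\tau)-h_v|\le\varepsilon:=91k^2\,Y(\tau)/\sqrt n .$$

Join two independent uniform vertices by correcting their coordinates from left to right. This path uses any fixed edge with probability $1/(2n)$. It therefore contains a bad edge with probability at most $\delta k=1/16$. Hence some vertex $v_0$ is joined to all but $n/8$ vertices by paths of length at most $k$ without bad edges. Each joined vertex $v$ satisfies $|h_v-h_{v_0}|\le2k\varepsilon$.

Set $\bar\mu(\tau):=h_{v_0}$. At most $|E|/8$ edges are bad, and at most $|E|/8$ touch a vertex that is not joined. Every remaining edge satisfies
$$|\mu_e(\tau)-\bar\mu(\tau)|\le(2k+1)\varepsilon\le\Lambda Y(\tau).\qquad∎$$

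*Proof of Theorem 4.1.* A public history $\tau$ of length $t<D$ has at most two children. Some edge therefore satisfies the bound of Lemma B.3 at $\tau$ and at all its children. Since $\mu_e$ and $Y$ are martingales,
$$\big|\bar\mu(\tau)-\mathbb E[\bar\mu(\tau_{t+1})\mid\tau]\big|\le2\Lambda Y(\tau).$$
Take expectations and sum over $t$. As $\bar\mu(\tau_D)=0$, this gives $|\bar\mu(\emptyset)|\le2D\Lambda Y(\emptyset)$. By (2) and Lemma B.3 at the root,
$$\frac1L\le(2D+1)\,\Lambda\cdot3D\le9D^2\Lambda\le\frac{2500\,k^3D^2}{\sqrt n}.\qquad∎$$

### B.3 Nonnegative Weights

In $P_n$, pure strategies are functions $f,g:[n]\to[n]$. Define the measure $Q(A):=\mathbb E[w\mathbf 1_A]$. It has total mass $1/L$ and is dominated by the probability $\Pr$ of the experiment. Let $Q_i$ be its restriction to labels in which player $i$ moves first, and let $a_i$ be the number that player $i$ sees in the label.

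Weights cannot cancel, so Lemma B.1(3) implies:

(∗) If a terminal history has positive weight and positive probability under $(\iota_1f,\iota_2g)$, then its label is consistent with $f$ and $g$.

Let $\alpha_t(a)$ be the posterior probability, given $V_t$, of the actual value of $f(a)$. The *commitment time* $T(a)$ is the first $t$ with $\alpha_t(a)\ge4/n$, or $\infty$ if there is none. Define $T'(b)$ in the same way for player 2, and set $T_1:=T(a_1)$ and $T_2:=T'(a_2)$.

We have $\alpha_0(a)=1/n$. If $w>0$, then by (∗), every $f'$ of positive posterior given $V_D$ agrees with $f$ at $a_1$, so $\alpha_D(a_1)=1$. The same holds for player 2. Thus $T_1,T_2\in\{1,\dots,D\}$ on the support of $Q$.

**Lemma B.4 (Few commitments).** *We have $\sum_a\Pr(T(a)\le D)\le2D^2$, and likewise for $T'$.*

*Proof.* Fix $a$ and $t$, and let $A$ be the event $\alpha_t(a)\ge4/n$. Let $\Pr'$ be the product of the marginals of $f(a)$ and $V_t$. On $A$, the likelihood ratio of $\Pr$ to $\Pr'$ is at least 4, so $\Pr'(A)\le\Pr(A)/4$. The variational inequality $\mathrm{KL}(P\|P')\ge\mathbb E_P\varphi-\ln\mathbb E_{P'}\mathrm e^{\varphi}$, with $\varphi=\mathbf 1_A$, gives
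$$I(f(a);V_t)\ge\Pr(A)-(\mathrm e-1)\,{\Pr}'(A)\ge\Pr(A)/2 .$$
Sum over $a$ and $t=1,\dots,D$, and use Lemma B.1(2). ∎

**Lemma B.5 (Commitment times do not reveal the order).** *Each of $T_1,T_2$ has the same distribution under $Q_1$ and $Q_2$.*

*Proof.* Fix $f$, $a$ and $t$, and consider the following strategy of player 1. She follows $\iota_1f$ for the first $t$ moves, and continues to do so if $T(a)\le t$. Otherwise $\alpha_t(a)<1$, so some $f'$ of positive posterior given $V_t$ has $f'(a)\ne f(a)$. She picks one and follows $\iota_1f'$ from then on.

Play this strategy against $\iota_2g$. A terminal history reached after a switch also has positive probability under $(\iota_1f',\iota_2g)$. If it has positive weight, then by (∗) its label does not have player 1 answering $a$ by $f(a)$. The weighted mass of labels in which $i$ moves first and player 1 answers $a$ by $f(a)$ is therefore
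$$\mathbb E\big[w\,\mathbf 1\{i\text{ moves first},\ a_1=a,\ T_1\le t\}\ \big|\ f,g\big].$$

Let $x$ be the probability that the decoded strategy answers $a$ by $f(a)$. It does not depend on $g$. By (1), the displayed mass equals $x/(2nL)$ for $i=1$, and $x\,|g^{-1}(a)|/(2nL)$ for $i=2$. Since $\mathbb E|g^{-1}(a)|=1$, averaging over $g$ and $f$ and summing over $a$ gives $Q_1(T_1\le t)=Q_2(T_1\le t)$. The argument for $T_2$ is symmetric. ∎

**Lemma B.6 (The second mover rarely commits first).** *Both $Q_1(T_2\le T_1)$ and $Q_2(T_1\le T_2)$ are at most $8D^{5/2}/\sqrt n$.*

*Proof.* By symmetry, we consider $Q_1$. Let
$$U_t:=\{b:T'(b)\le t\},\qquad\beta_t(b):=\Pr(b\in U_t\mid V_t),\qquad\gamma:=2\sqrt{D/n}.$$
On the support of $Q_1$ we have $a_2=f(a_1)$. The event to be bounded is therefore $f(a_1)\in U_{T_1}$. We split it into two cases.

*Case 1: $\beta_{T_1}(f(a_1))<\gamma$.* The set $U_t$ is a function of $(g,\theta_2,\tau_t)$, and the event $T(a)=t$ is determined by $(f,V_t)$. By Lemma B.1(1), the conditional probability of $f(a)\in U_t$ given $(f,V_t)$ is $\beta_t(f(a))$. The mass of this case is thus at most
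$$\sum_{a}\sum_{t\le D}\Pr\big(T(a)=t,\ f(a)\in U_t,\ \beta_t(f(a))<\gamma\big)\le\gamma\sum_a\Pr(T(a)\le D)\le2\gamma D^2 .$$

*Case 2: $\beta_{T_1}(f(a_1))\ge\gamma$.* Move number $T_1$ changes the posterior of $f$, so it belongs to player 1. It changes neither $U_t$ nor $\beta_t$. Hence the event $A_{t,a_1}$ occurs for $t=T_1-1$, where
$$A_{t,a}:=\{\beta_t(f(a))\ge\gamma\ \text{ and }\ \alpha_t(a)<4/n\}.$$
At most $\gamma^{-1}\sum_b\beta_t(b)$ values $b$ have $\beta_t(b)\ge\gamma$. Therefore
$$\Pr(A_{t,a}\mid V_t)\le\frac4{n\gamma}\,\mathbb E\big[|U_t|\ \big|\ V_t\big].\tag{3}$$

We must still rule out that player 1 steers $a_1$ towards an index where $A_{t,a}$ holds. We claim that
$$\nu_a(v,f):=\mathbb E\big[w\,\mathbf 1\{1\text{ moves first},\ a_1=a\}\ \big|\ V_t=v,\ f\big]$$
does not depend on $f$. The event inside the indicator concerns only chance in $P_n$. By (1), its weighted mass against $\iota_2g$ is $1/(2nL)$ for every strategy of player 1. Compare $\iota_1f$ with the strategy that switches from $\iota_1f$ to $\iota_1f'$ upon reaching the view $v$. By Lemma B.1(1), the difference of their masses, averaged over $g$, is
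$$\Pr(V_t=v\mid f)\,\big(\nu_a(v,f')-\nu_a(v,f)\big).$$
This difference is zero, which proves the claim.

Write $\nu_a(v)$ for the common value, and note that $\sum_a\nu_a(v)\le1$. By (3) and Lemma B.4,
$$Q_1(A_{t,a_1})=\mathbb E\sum_a\nu_a(V_t)\Pr(A_{t,a}\mid V_t)\le\frac{8D^2}{n\gamma}.$$
Summing over $t=0,\dots,D-1$ bounds Case 2 by $8D^3/(n\gamma)$. With our choice of $\gamma$, each case contributes at most $4D^{5/2}/\sqrt n$. ∎

*Proof of Theorem 4.2.* Let $\Delta$ be the commitment time of the second mover in the label minus that of the first mover. By Lemma B.5,
$$\int\Delta\,dQ=\int(T_2-T_1)\,dQ_1+\int(T_1-T_2)\,dQ_2=0 .$$
Since $\Delta$ is an integer and $\Delta\ge1-D$, we have $\Delta\ge1-D\cdot\mathbf 1\{\Delta\le0\}$. Integrating this inequality and applying Lemma B.6 gives
$$\frac1L\le D\cdot Q(\Delta\le0)\le\frac{16\,D^{7/2}}{\sqrt n}.\qquad∎$$
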